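\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\hC}{\hat{C}_N}
\newcommand{\hS}{\hat{S}_N}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}
\title{The large-dimensional law of regularized Maronna's M-estimators
under Gaussian cluster contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the dimension $N$ and the sample size $n$ grow proportionally, a regularized Maronna's M-estimator is known to be close in spectral norm to a regularized sample covariance matrix with deterministic weights. We determine its asymptotic distribution as a whole matrix. The samples are complex Gaussian and come from a fixed number of clusters, such as legitimate data and outliers, with non-vanishing proportions and well-conditioned covariance matrices. The weight function is of Maronna's type and is smooth and non-degenerate at its operating points. We prove that the laws of the estimator and of its equivalent are mutually contiguous. The log-likelihood ratio between their cluster components is asymptotically an explicit quadratic polynomial in four traces per cluster. With regularization, this holds for every positive finite limit of $N/n$. It follows that the two matrices have the same high-probability properties, and that they can be coupled within $O(1/N)$ in spectral norm, a rate that cannot be improved in general. For outlier-free data we also compute the $1/N$ term in the quadratic loss that separates optimally regularized estimators. This term can favor the robust estimator.
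\end{abstract}

\section{Introduction}

Many methods in signal processing start from an estimate of a covariance matrix, and their thresholds and error bars depend on the distribution of that estimate. For the sample covariance matrix (SCM) of Gaussian data, this distribution is the Wishart law. The SCM, however, reacts strongly to outliers, and it is singular when the number $n$ of samples is below the dimension $N$. M-estimators \cite{maronna,tyler} and their regularized versions \cite{ollila} were designed for these situations. They are defined by a matrix fixed-point equation, and the Wishart theory does not apply to them.

For $N$ and $n$ of the same order, random matrix theory has given a first-order description: the estimator is close in spectral norm to a weighted, possibly regularized, SCM \cite{cps14,cps15,cm14,zcs}. Non-asymptotic versions are given in \cite{rkn}. Outliers were brought into this analysis in \cite{mcm}. Auguin, Morales-Jimenez, McKay and Couillet \cite{ammc} then treated regularized Maronna's estimators, both for clean data and for outliers that form a second cluster.

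Such results say little about the distribution. For the regularized Tyler estimator, Couillet, Kammoun and Pascal \cite{ckp} bounded the approximation error by $N^{-1/2+\varepsilon}$ and argued that it should not be smaller than $N^{-1/2}$. This is larger than the fluctuations of extreme eigenvalues or of normalized traces, and larger than the spacing between eigenvalues. Statistics have therefore been studied one at a time, as is done for bilinear forms in \cite{ckp}. A Wishart approximation of the whole estimator was proposed by Dra\v{s}kovi\'c and Pascal \cite{dp}, without regularization and on the basis of limits with $N$ fixed.

In this article we compare the two laws directly, in the proportional regime. We work in the contamination model of \cite{ammc}, with complex Gaussian samples, a fixed number of well-conditioned clusters of proportional sizes, and a weight function that is smooth at its operating points (Assumptions 1--3). The main result, Theorem~\ref{th:main}, shows that the fixed-point equation changes the joint Wishart law of the clusters only by a factor of order one, and gives this factor. Every property that holds with probability tending to one for the explicit equivalent thus holds for the estimator. Theorem~\ref{th:coupling} shows that the approximation error drops to $O(1/N)$ if the equivalent is built from another Gaussian sample, suitably coupled. Section~\ref{sec:clean} applies the analysis to outlier-free data, where the weight functions compared in \cite{ammc} cannot be told apart at first order.

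The proof starts from the observation that the map from the data to the reweighted data has an explicit inverse. The likelihood ratio is then an integral over a product of unitary groups, and we compute its logarithmic gradient by integration by parts. Likelihood ratios given by group integrals were reduced to linear spectral statistics by Onatski, Moreira and Hallin \cite{omh} for spiked models. Our use of the group Laplacian is in the spirit of Meckes \cite{meckes}, and our bound on the weights adapts the monotonicity argument of \cite{cps14,cm14}.

\emph{Notation:} $\|A\|$, $\|A\|_F$ and $A^\dagger$ are the spectral norm, Frobenius norm and conjugate transpose of $A$. For $A$ of size $m\times m$, $\tilde A=A-\frac1m(\tr A)I_m$. Total variation distance is written $d_{\rm TV}$. Two sequences of laws are mutually contiguous if the same sequences of events have vanishing probability under both.

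\section{Review of the first-order behavior of regularized M-estimators}

\subsection{Data model and general form of the estimators}

\begin{assumption}
The indices $1,\dots,n$ are split into a fixed number $K$ of deterministic clusters $I_k$, of sizes $n_k=\epsilon_kn$.
\begin{enumerate}[a.]
\item $c_N=N/n\to c\in(0,\infty)$, and $\liminf\epsilon_k>0$ for each $k$.
\item The samples $y_i\in\mathbb C^N$ are independent, and $y_i\sim\mathcal{CN}(0,C_k)$ for $i\in I_k$.
\item $\kappa^{-1}I_N\preceq C_k\preceq\kappa I_N$ for a constant $\kappa$.
\end{enumerate}
\end{assumption}

The case $K=1$ describes clean data, and $K=2$ describes legitimate samples and outliers. The matrices $C_k$ need not commute. The estimator $\hC$, which does not use the cluster labels, is the positive definite solution of
\begin{equation}\label{eq:fp}
Z=\frac{1-\rho}{n}\sum_{i=1}^n w_i\,y_iy_i^\dagger+\rho I_N,\qquad
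w_i=u\Big(\frac1Ny_i^\dagger Z^{-1}y_i\Big).
\end{equation}

\begin{assumption}
The function $u:[0,\infty)\to(0,\infty)$ is continuous and nonincreasing. The function $\phi(x)=xu(x)$ is strictly increasing, with a limit $\phi_\infty$ such that $\limsup(1-\rho)c_N\phi_\infty<1$. Either the deterministic parameter $\rho=\rho_N$ stays in a compact subset of $(0,1)$, or $\rho=0$ and $\phi_\infty>1$ (so that $c<1$).
\end{assumption}

Existence and uniqueness are classical \cite{maronna,ollila}. What we need of them is reproved in Lemma~\ref{lem:weights}.

\subsection{Asymptotic equivalent form}

Let $g(x)=x/(1-(1-\rho)c_N\phi(x))$ and $v=u\circ g^{-1}$. Let $\gamma_1,\dots,\gamma_K>0$ solve
\begin{equation}\label{eq:gamma}
\gamma_k=\frac1N\tr C_k\Big(\sum_l\frac{(1-\rho)\epsilon_lv(\gamma_l)}{1+(1-\rho)c_Nv(\gamma_l)\gamma_l}\,C_l+\rho I_N\Big)^{-1}.
\end{equation}
A solution exists and stays in a compact subset of $(0,\infty)^K$ (see the Appendix). We call $d_k=g^{-1}(\gamma_k)$ the \emph{operating point} of cluster $k$. The equivalent of $\hC$ is
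\[
\hS=\frac{1-\rho}{n}\sum_k u(d_k)\sum_{i\in I_k}y_iy_i^\dagger+\rho I_N .
\]
For $K\le2$, it is shown in \cite{ammc} that $\|\hC-\hS\|\to0$ almost surely. To go further we need some smoothness.

\begin{assumption}
The points $d_k$ stay in a compact subset of an open subset of $(0,\infty)$ on which $u$ is three times continuously differentiable and $\phi'>0$.
\end{assumption}

This is automatic for the modified Tyler function $u(x)\propto(1+t)/(t+x)$, $t>0$, of \cite{ammc}. For the modified Huber function $u(x)\propto\min\{1,(1+t)/(t+x)\}$, it holds when the $d_k$ stay away from the corner $x=1$.

\section{Large-dimensional law of the estimator}\label{sec:main}

\subsection{Likelihood ratio}

Put $\Sigma_k=(1-\rho)u(d_k)C_k$. For a tuple $W=(W_1,\dots,W_K)$ of positive semidefinite matrices, define
\[
Z(W)=\sum_k\Sigma_k^{1/2}W_k\Sigma_k^{1/2}+\rho I_N,\qquad
M_k=\Sigma_k^{1/2}Z(W)^{-1}\Sigma_k^{1/2}.
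\]
Then $\hC=Z(\hat W)$, where the \emph{cluster components} are
\[
\hat W_k=\frac1n\sum_{i\in I_k}\frac{w_i}{u(d_k)}\,C_k^{-1/2}y_iy_i^\dagger C_k^{-1/2}.
\]
Let $\sP_N$ be the law of $\hat W$. Replacing $w_i$ by $u(d_k)$ gives independent, possibly singular, complex Wishart matrices. Let $\sQ_N$ be their joint law. Under $\sQ_N$, the matrix $Z(W)$ is distributed as $\hS$.

Let $b_k=(1-\rho)c_N\phi(d_k)$. We attach four statistics to each cluster:
\begin{align*}
\Delta_{k1}&=\tr W_k-n_kc_N, &
\Delta_{k3}&=\tr W_k^2-\tfrac1{n_k}(\tr W_k)^2-m_{k3},\\
\Delta_{k2}&=\tr M_kW_k-n_kb_k, &
\Delta_{k4}&=\tr M_kW_k^2-\tfrac1{n_k}(\tr W_k)(\tr M_kW_k)-m_{k4}.
\end{align*}
The constants $m_{k3},m_{k4}$ center the last two under $\sQ_N$. The vector $\Delta\in\mathbb R^{4K}$ of all these statistics is bounded in $\sQ_N$-probability.

The shape of $u$ enters through the nondecreasing function
\[
h_k(x)=\log u(d_k)-\log u\Big(\phi^{-1}\Big(\frac{x}{(1-\rho)c_N}\Big)\Big),
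\]
which vanishes at $b_k$. Set
\[
p_k=h_k'(b_k),\quad q_k=h_k''(b_k),\quad
\theta_k=\frac1{1+p_kb_k(1-b_k)},\quad \lambda_k=p_k\theta_k .
\]
In terms of the logarithmic slope $\iota_k=-d_ku'(d_k)/u(d_k)\in[0,1)$, we have $\lambda_k=\iota_k/(b_k(1-\iota_kb_k))$. Finally, for any $i\in I_k$, let
\begin{align*}
\sigma_k^2&=n\Var\Big(\frac{(1-\rho)u(d_k)}{n}\,y_i^\dagger\hS^{-1}y_i\Big),\\
\mu_k&=-\tfrac12(q_k+p_k^2)\theta_k^2\sigma_k^2,\\
\nu_k&=\tfrac12c_N\lambda_k\theta_k\sigma_k^2(p_k^2-q_k)+\lambda_k\big(1-2b_k-p_kb_k(1-b_k)\big).
\end{align*}
These numbers are bounded, and none of them involves the solution of (\ref{eq:fp}).

\begin{theorem}\label{th:main}
Let Assumptions 1--3 hold, and define
\[
T_N=\sum_{k=1}^K\Big[\mu_k\Delta_{k1}+\nu_k\Delta_{k2}
+\frac1{\epsilon_k}\Big(\frac{\lambda_k^2\sigma_k^2}{2}\Delta_{k3}-\lambda_k\Delta_{k4}
-p_k\Delta_{k1}\Delta_{k2}-\frac{c_Np_k^2}{2}\Delta_{k2}^2\Big)\Big].
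\]
Then $\sP_N$ and $\sQ_N$ are mutually contiguous. There is a bounded deterministic sequence $z_N$ such that
\begin{equation}\label{eq:LR}
\log\frac{d\sP_N}{d\sQ_N}=T_N-z_N+o_P(1)
\end{equation}
under both laws, where $d\sP_N/d\sQ_N$ is the density of the absolutely continuous part. Moreover, if $\sQ_{N,R}$ is the probability measure proportional to $e^{T_N}1_{\{|\Delta|\le R\}}\sQ_N$, then
\begin{equation}\label{eq:TV}
\lim_{R\to\infty}\limsup_{N\to\infty}d_{\rm TV}(\sP_N,\sQ_{N,R})=0 .
\end{equation}
\end{theorem}

All proofs are in the Appendix. Since $\hC=Z(\hat W)$, formula (\ref{eq:TV}) gives the probability of every event concerning $\hC$, up to a uniformly small error. The components have order $N^2$ degrees of freedom, but $4K$ numbers carry all that distinguishes them from Wishart matrices. For $K=1$ the map $W\mapsto Z(W)$ is one-to-one, so (\ref{eq:LR}) is the likelihood ratio between $\hC$ and $\hS$ themselves.

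\begin{corollary}\label{cor:transfer}
Let Assumptions 1--3 hold.
\begin{enumerate}[a.]
\item For any Borel sets $\mathcal A_N$ of matrices, $\Pr(\hC\in\mathcal A_N)\to1$ if and only if $\Pr(\hS\in\mathcal A_N)\to1$.
\item Let $F_N$ be measurable maps into a fixed Euclidean space. If $(F_N(Z(W)),T_N)$ converges in law to $(F,T)$ under $\sQ_N$, then $F_N(\hC)$ converges to the law $\mathcal A\mapsto\E[e^T1_{\{F\in\mathcal A\}}]/\E e^T$.
\end{enumerate}
\end{corollary}

No continuity is required of the statistic. Part a therefore applies to statements about individual bulk eigenvectors or the smallest eigenvalue gap, which a norm bound of order $N^{-1/2}$ cannot reach.

\subsection{An equivalent at the optimal rate}

\begin{theorem}\label{th:coupling}
Let Assumptions 1--3 hold. For each $\delta>0$ there is a constant $R_\delta$ such that, for all large $N$, $\hC$ can be coupled with a matrix $\hS'$ distributed as $\hS$ so that
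\[
\Pr\big(\|\hC-\hS'\|>R_\delta/N\big)\le\delta .
\]
If $K=1$, $\rho=0$ and $u'(\phi^{-1}(1))\ne0$, then no couplings achieve $\|\hC-\hS'\|=o_P(1/N)$.
\end{theorem}

Thus a statistic that is Lipschitz for the spectral norm, and fluctuates on a scale much larger than $1/N$, has the same limit law for $\hC$ as for $\hS$. This covers Tracy--Widom limits for extreme eigenvalues and central limit theorems for isolated eigenvalues, whenever these hold for $\hS$.

\section{Comparison of M-estimators on outlier-free data}\label{sec:clean}

In this section $K=1$, and we drop the cluster index.

\subsection{Non-regularized case}

For $\rho=0$ we have $d=\phi^{-1}(1)$ and $b=c_N$. Consider the shape $V=NW/\tr W$. It is the estimator whitened by $C$ and normalized by its trace.

\begin{corollary}\label{cor:shape}
Let Assumptions 1--3 hold with $K=1$ and $\rho=0$, and put
\[
s=\frac{\iota^2(1-c)}{\sqrt2\,(1-c\iota)^2},\qquad
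U_N=\frac{\tr V^2-N(1+c_N)}{\sqrt2\,c}.
\]
The log-likelihood ratio between the laws of $V$ under $\sP_N$ and $\sQ_N$ is $sU_N-s^2/2+o_P(1)$. The statistic $U_N$ converges to $\mathcal N(0,1)$ under $\sQ_N$ and to $\mathcal N(s,1)$ under $\sP_N$. The total variation distance between the two laws of $V$ tends to $\Pr(|\mathcal N(0,1)|\le s/2)$.
\end{corollary}

For $u(x)=1.1/(0.1+x)$ and $c=1/4$, a setting used in \cite{ammc}, the limiting distance is about $0.29$. So contiguity in Theorem~\ref{th:main} cannot be strengthened to vanishing total variation distance.

\subsection{Regularized case}

Suppose that $\tr C=N$, and let $\mathcal L(Z)=\frac1N\|NZ/\tr Z-C\|_F^2$. The matrix $\hS$ is a regularized SCM in which the SCM has relative weight
\[
a=\frac{(1-\rho)u(d)}{(1-\rho)u(d)+\rho}.
\]
With $M=\frac1N\tr C^2$, the asymptotically optimal weight is $a^\star=(M-1)/(M-1+c_N)$. All estimators tuned to $a^\star$ have the same limiting loss \cite{ammc}. They differ at the next order.

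\begin{proposition}\label{prop:loss}
Let Assumptions 1--3 hold with $K=1$, $\rho>0$, $\tr C=N$ and $a-a^\star\to0$. Then, with $\hC$ and $\hS$ computed from the same data,
\[
N\big(\mathcal L(\hC)-\mathcal L(\hS)\big)
=a^2c_N^2\sigma^2\,\lambda^2+2(1-a)^2\Big(\frac{b}{a(1-b)}-c_N\Big)\lambda+o_P(1).
\]
\end{proposition}

The numbers $b$ and $\sigma$ are determined by $C$, $n$ and $a$. The weight function therefore matters only through $\lambda$, that is, through its logarithmic slope at the operating point.

The linear term can be negative. Take $c_N=1$, and let half of the eigenvalues of $C$ equal $1/2$ and half equal $3/2$, so that $a^\star=1/5$. At $a=a^\star$, equation (\ref{eq:gamma}) says that $e=b/(1-b)$ solves $e=\Psi(e)$, where $\Psi(e)=\frac1N\tr C(C/(1+e)+4I)^{-1}$. The ratio $\Psi(e)/e$ is decreasing and $\Psi(1/5)=74/371<1/5$, so $e<1/5$. An estimator with a small fixed $\lambda>0$ then has a smaller loss than the optimally regularized SCM, with probability tending to one, although the data are Gaussian and clean.

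\section{Discussion and concluding remarks}

Under Assumptions 1--3, the data-dependent weights of Maronna's estimator tilt the Wishart laws of the clusters by an explicit function of four traces each. Distributional questions about the estimator thereby become questions about Wishart matrices, with or without regularization and outliers.

The proof uses the unitary invariance of Gaussian samples within a cluster, and does not extend as it stands to other distributions. We have also not treated Tyler's function $1/x$, a corner of $u$ at an operating point, clusters of vanishing proportion, or a data-driven $\rho$.

\appendix

\subsection{Preliminaries}

We write $c$ for $c_N$, and $\delta$ for a positive constant that may change from line to line. An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. When an index $i\in I_k$ is present, we often drop $k$ from $b_k,p_k,\lambda_k,\dots$ Gradients refer to the inner product $\re\tr G^\dagger G'$.

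\subsubsection{The system (\ref{eq:gamma})}
For $\rho>0$, Brouwer's theorem on $[0,\kappa/\rho]^K$ gives a solution. It is bounded away from zero because $v\le u(0)$. For $\rho=0$, first add $xI_N$, $0<x<1$, inside the inverse. Taking the trace of that matrix times its inverse gives $\sum_k\epsilon_k\phi(d_k)\le1$, so $\min_kd_k\le\phi^{-1}(1)$. Since $\gamma_k/\gamma_l\le\kappa^2$, the solutions stay in a fixed compact set, and we let $x\to0$. With $\bar e_k=b_k/(1-b_k)$, the system reads
\begin{equation}\label{eq:ebar}
\bar e_k=\tfrac1n\tr\Sigma_k\mathcal R(\bar e)^{-1},\qquad
\mathcal R(e)=\sum_l\frac{\epsilon_l\Sigma_l}{1+e_l}+\rho I .
\end{equation}

\subsubsection{Whitened data}
Let $X$ have columns $x_i=C_k^{-1/2}y_i/\sqrt n$. Its law $\sQ$ has density proportional to $e^{-n\|X\|_F^2}$. For an $N\times n$ matrix $G=[G_1,\dots,G_K]$, set
\[
W_k=G_kG_k^\dagger,\quad F=[\Sigma_k^{1/2}G_k]_k,\quad Z=FF^\dagger+\rho I,\quad
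A=G^\dagger G,\quad B=F^\dagger Z^{-1}F .
\]
Then $0\preceq B\preceq I$. If $A_k,B_k$ are the diagonal blocks, then $\Delta_{k1},\dots,\Delta_{k4}$ equal $\tr A_k$, $\tr B_k$, $\tr\tilde A_k^2$, $\tr\tilde A_k\tilde B_k$ up to additive constants. For $i\in I_k$, put
\[
\zeta_i=(\xi_i,\eta_i)^T=\sqrt n\,(A_{ii}-c,\ B_{ii}-b_k)^T .
\]
We have $\hS=Z(X)$ and $\hC=Z(\hat G)$, where $\hat G=Xe^{-D_t/2}$, $D_t=\diag(t_i)$ and $t_i=\log(u(d_k)/w_i)$. Equation (\ref{eq:fp}) is equivalent to
\begin{equation}\label{eq:t}
t_i=h_k\big(B_{ii}(Xe^{-D_t/2})\big),\qquad i\in I_k .
\end{equation}
Indeed, $B_{ii}=(1-\rho)c\,w_i\,y_i^\dagger Z^{-1}y_i/N$, and for $w,x>0$ the relation $w=u(x)$ is equivalent to $w=u(\phi^{-1}(wx))$.

Along the path $s\mapsto Ge^{-sD_t/2}$,
\begin{equation}\label{eq:Bdot}
\dot B=BD_tB-\tfrac12(D_tB+BD_t),\qquad \dot B_{ii}=-(Lt)_i .
\end{equation}
Here $L=\diag(B_{ii}(1-B_{ii}))-E$ and $E_{ij}=|B_{ij}|^21_{\{i\ne j\}}$. Since $B^2\preceq B$, the $i$-th row sum of $E$ is at most $L_{ii}$, so $L\succeq0$. If $D$ is diagonal, nonnegative and bounded, with $D_{ii}L_{ii}\le1-\delta$, then
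\begin{equation}\label{eq:inv}
\det(I-DE)>0,\qquad\|(I-DE)^{-1}\|=O(1).
\end{equation}
To see this, note that $DE$, and hence the symmetric matrix $E'=D^{1/2}ED^{1/2}$, has spectral radius at most $1-\delta$, and that $(I-DE)^{-1}=I+D^{1/2}(I-E')^{-1}D^{1/2}E$.

There is a constant $s_0>1$ such that
\begin{equation}\label{eq:tail}
\Pr(\|X\|+\|Z(X)^{-1}\|>s)\le s^{-\delta n}\qquad(s\ge s_0).
\end{equation}
For $\rho>0$ this is the usual Gaussian norm bound. For $\rho=0$, each unit vector $w$ satisfies $\Pr(\|F^\dagger w\|\le2x)\le O(x)^{2n}$. On the event $\|F\|\le x^{-\delta'}$, where $(1+\delta')c$ stays below one, we take a union bound over an $x^{1+\delta'}$-net with at most $(3x^{-1-\delta'})^{2N}$ points.

Put $\omega(G)=(\|G\|+\|Z^{-1}\|)/(2s_0)$ and $\mathcal G=\{\omega\le2\}$. By the resolvent identity, $A$ and $B$ are $O(1)$-Lipschitz on $\mathcal G$ for the Frobenius norm. The coordinates of $\Delta$ are $O(\sqrt n)$-Lipschitz there. Their gradients are sums of products of bounded matrices, so they have spectral norm $O(1)$. Gaussian concentration is always applied to Lipschitz extensions from $\mathcal G$, which (\ref{eq:tail}) permits.

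\subsubsection{Averages over the unitary group}
The block-diagonal group $\mathcal U=\prod_kU(n_k)$ acts by $G\mapsto GO$. This action preserves $\sQ$, its orbits are the level sets of $W$, and it conjugates $A$ and $B$ by $O$.

\begin{lemma}\label{lem:haar}
Let $H_0,U_0$ be Hermitian with $\|H_0\|_F=O(\sqrt n)$ and $\|U_0\|=O(1)$. Let $O$ be Haar distributed on $\mathcal U$, and put $H=O^\dagger H_0O$, $U=O^\dagger U_0O$ and
\[
\Phi(v,v')=\sum_{i\ne j}v_iv'_j\re(H_{ij}U_{ji}).
\]
Outside an event of probability $e^{-\delta n^{3/2}}$, we have $\sum_i|H_{ii}-\E H_{ii}|\le n^{3/4}$ and
\[
|(\Phi-\E\Phi)(v,v')|\le n^{3/4}\|v\|_\infty\|v'\|_\infty\quad\text{for all }v,v'\in\mathbb R^n .
\]
\end{lemma}

\begin{proof}
By bilinearity it suffices to treat sign vectors. Moving $O$ by $x$ in Frobenius norm moves $U$ by $O(x)$ in Frobenius norm and $H$ by $O(x\sqrt n)$ in nuclear norm. Hence $\Phi(v,v')=\re\tr D_vHD_{v'}U-\sum_iv_iv_i'H_{ii}U_{ii}$ and $\sum_iv_iH_{ii}$ are $O(\sqrt n)$-Lipschitz. A function on $\mathcal U$ with Lipschitz constant $\alpha$ exceeds its mean by $x$ with probability at most $\exp(-\min_kn_k\,x^2/(12\alpha^2))$ \cite{mm}. A union bound over the $4^n$ pairs finishes the proof.
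\end{proof}

On one factor $U(m)$, let $\partial_\Omega$ be the derivative along $Oe^{s\Omega}$, where $\Omega$ runs over an orthonormal basis of anti-Hermitian matrices. Put $\Gamma(f,f')=\sum_\Omega\partial_\Omega f\,\partial_\Omega f'$. For $m\times m$ matrices $H=O^\dagger H_0O$ and $U=O^\dagger U_0O$ with $\tr H=0$, we have $\partial_\Omega H=[H,\Omega]$ and $\sum_\Omega\partial_\Omega^2H=-2mH$. Consequently, for Lipschitz $f$,
\begin{gather}
\int H_{ii}f\,dO=\frac1{2m}\int\Gamma(H_{ii},f)\,dO,\label{eq:ibp}\\
\Gamma(H_{ii},U_{jj})=2\re\big(1_{\{i=j\}}(HU)_{ii}-H_{ij}U_{ji}\big).\label{eq:Gamma}
\end{gather}
Taking $f=U_{ii}$ and using permutation symmetry gives
\begin{equation}\label{eq:means}
\E\sum_iH_{ii}U_{ii}=\frac{\tr HU}{m+1},\qquad
\E\re(H_{ij}U_{ji})=\frac{\tr HU}{m^2-1}\quad(i\ne j).
\end{equation}

\subsection{Estimates on the weights}

A superscript $0$ denotes evaluation at $G=X$.

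\begin{lemma}\label{lem:gauss}
We have $\Delta^0=O_P(1)$ and $\sigma_k=O(1)$. W.o.p., $|\Delta^0|$, all $|\zeta_i^0|$ and all $\sqrt n|B^0_{ij}|$ with $i\ne j$ are at most $\log n$, and
\[
\frac1{n_k}\sum_{i\in I_k}\zeta_i^0(\zeta_i^0)^T=
\begin{pmatrix}c&b_k(1-b_k)\\ b_k(1-b_k)&\sigma_k^2\end{pmatrix}+O\Big(\frac{\log n}{\sqrt n}\Big).
\]
\end{lemma}

\begin{proof}
Let $\beta_k=\E B^0_{ii}$ for $i\in I_k$, and $e_k=\frac1n\E\tr\Sigma_kZ^{-1}$. For deterministic $P$ of bounded norm, Gaussian integration by parts gives
\[
\E\tr PZ^{-1}F_kF_k^\dagger=\tfrac1n\E\big[(n_k-\tr B_k)\tr PZ^{-1}\Sigma_k\big]
=\epsilon_k(1-\beta_k)\E\tr PZ^{-1}\Sigma_k+O(1/n).
\]
The second equality holds because both traces have bounded variance, by the Poincar\'e inequality and (\ref{eq:tail}). Taking $P=I$ gives $1-\beta_k=(1+e_k)^{-1}+O(n^{-2})$. Summing over $k$ then gives $\tr P=\E\tr PZ^{-1}\mathcal R(e)+O(1/n)$. With $P=\mathcal R(e)^{-1}\Sigma_k$, we find that $e$ solves (\ref{eq:ebar}) up to $O(n^{-2})$.

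Suppose $x=\max_k(1+e_k)/(1+\bar e_k)>1$. Then $\mathcal R(e)\succeq\mathcal R(\bar e)/x$. At the maximizing index, $x(1+\bar e_k)-1=e_k\le x\bar e_k+O(n^{-2})$, so $x\le1+O(n^{-2})$. The minimum is treated in the same way. Thus $e_k=\bar e_k+O(n^{-2})$ and $\beta_k=b_k+O(n^{-2})$.

By phase symmetry, $\E B_{ij}^0=0$ for $i\ne j$. The bounds on $\Delta^0,\sigma_k,\zeta^0_i,B^0_{ij}$ now follow from Gaussian concentration. For fixed $w\in\mathbb R^2$, the function $(\frac1n\sum_{i\in I_k}(w^T\zeta_i)^2)^{1/2}$ is $O(1)$-Lipschitz on $\mathcal G$. So the empirical second moments are w.o.p. within $O(\log n/\sqrt n)$ of their means. These means are $\E(\xi_i^0)^2=c$, $\E(\eta_i^0)^2=\sigma_k^2+O(n^{-3})$ and, by integration by parts in $\|x_i\|$,
\[
\E\xi_i^0\eta_i^0=\E[(n\|x_i\|^2-N)B^0_{ii}]=\E[B^0_{ii}(1-B^0_{ii})]=b_k(1-b_k)+O(1/n).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:weights}
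Equation (\ref{eq:fp}) has at most one positive definite solution. W.o.p. it has one, $\|t\|_\infty=O(\log n/\sqrt n)$, and, with $\xi,\eta$ evaluated at $\hat G$,
\begin{equation}\label{eq:lin}
\|\sqrt n\,t-\lambda\eta^0\|_2+\|\eta-\theta\eta^0\|_2+\|\xi-\xi^0+c\lambda\eta^0\|_2\le n^{2/5}.
\end{equation}
Moreover $\Delta_{k1}(\hat G)$, $\Delta_{k2}(\hat G)$ and $\sum_{i\in I_k}t_i$ are $O_P(1)$.
\end{lemma}

\begin{proof}
Write $Z(t),B(t)$ for the values at $Xe^{-D_t/2}$. If $i$ maximizes $t_j-t'_j$ and the maximum is positive, then $Z(t)\succeq e^{-(t_i-t_i')}Z(t')$. Hence $B_{ii}(t)\le B_{ii}(t')$. Since $h_k$ is nondecreasing, $t$ and $t'$ cannot both solve (\ref{eq:t}). This proves uniqueness.

Next, make $h_k$ constant on each side of a small fixed neighborhood of $b_k$, keeping it continuous. The modified equation has a solution by Brouwer's theorem. The same comparison with $t'=0$, and its reverse, give $\|t\|_\infty\le\max_i|h(B^0_{ii})|$. W.o.p. this is $O(\log n/\sqrt n)$. By (\ref{eq:Bdot}),
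\begin{equation}\label{eq:Bclose}
\|B(t)-B^0\|\le2\|t\|_\infty .
\end{equation}
So the modification is inactive, and $t$ solves (\ref{eq:t}).

Differentiating (\ref{eq:Bdot}) shows that each term of $\ddot B$ contains two factors $D_t$. Its spectral norm is thus $O(\|t\|_\infty^2)$ and its nuclear norm is $O(\|t\|_2^2)$. Put $\tau=\sqrt n\,t$. Up to errors $O(\log^2n/\sqrt n)$,
\begin{equation}\label{eq:three}
\tau_i=p\eta_i,\qquad \eta_i=\eta_i^0-b(1-b)\tau_i+(E^0\tau)_i,\qquad \xi_i=\xi_i^0-c\tau_i .
\end{equation}
With $D=\diag(\lambda)$, this gives $(I-DE^0)(\tau-D\eta^0)=DE^0D\eta^0$, up to errors of the same order.

Condition on $W(X)$ and apply Lemma~\ref{lem:haar} with $H=U=B^0$. The conditional mean of $E^0_{ij}$, $i\ne j$, is $O(1/n)$ and depends only on the clusters of $i$ and $j$. The cluster sums of $\eta^0$ are $\sqrt n\Delta_{k2}^0=O(\sqrt n\log n)$. Therefore $\|E^0D\eta^0\|_1=O(n^{3/4}\log n)$ w.o.p. As $\|E^0D\eta^0\|_\infty=O(\log n)$, we get $\|E^0D\eta^0\|_2=O(n^{3/8}\log n)$. By (\ref{eq:inv}), the same bound holds for $\tau-D\eta^0$, and then for $E^0\tau$. Now (\ref{eq:three}) gives (\ref{eq:lin}). In particular, $\|t\|_2=O(1)$ and $\|\eta\|_2=O(\sqrt n)$ w.o.p.

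Let $\bar t_l$ be the mean of $t$ on $I_l$. Expanding $h_l$ gives $n_l\bar t_l=p_l\Delta_{l2}(\hat G)+O_P(1)$. Let $\Pi_k$ be the coordinate projection on $I_k$. The vector $(\sum_{i\in I_k}L^0_{ij})_j$ is the diagonal of $\Pi_kB^0\Pi_k-B^0\Pi_kB^0$. By (\ref{eq:means}), it is within Euclidean distance $O_P(1)$ of its cluster means. So (\ref{eq:Bdot}) and the nuclear norm bound give
\[
\Delta_{k2}(\hat G)=\Delta_{k2}^0-\sum_l\bar L_{kl}\,\frac{p_l}{\epsilon_l}\,\Delta_{l2}(\hat G)+O_P(1),
\qquad \bar L_{kl}=\frac1n\sum_{i\in I_k,\,j\in I_l}L^0_{ij}.
\]
The $K\times K$ matrix $\bar L$ is bounded and positive semidefinite. Hence $I+\bar L\diag(p_l/\epsilon_l)$ is bounded and has determinant at least one, so its inverse is bounded. Thus $\Delta_{k2}(\hat G)$ and $n_k\bar t_k$ are $O_P(1)$. Finally, $A_{ii}(\hat G)=e^{-t_i}A^0_{ii}$ gives $\Delta_{k1}(\hat G)=\Delta^0_{k1}-cn_k\bar t_k+O_P(1)$.
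\end{proof}

\subsection{Proofs of the results in Section \ref{sec:main}}

\subsubsection{The density of the reweighted data}
Put $\ell=\log^2n$ and
\[
\vartheta(G)=\max\Big\{\omega(G),\ \max_i|\zeta_i|/\ell,\ \max_{i\ne j}\sqrt n|B_{ij}|/\ell\Big\}.
\]
Let $\varphi(x)=\min\{1,(2-x)_+\}$, $\chi=\varphi\circ\vartheta$ and $\mathcal D=\{\vartheta<2\}$. The cutoff $\chi$ is $O(\sqrt n)$-Lipschitz. By (\ref{eq:tail}), (\ref{eq:Bclose}) and Lemmas~\ref{lem:gauss}--\ref{lem:weights}, $\vartheta(\hat G)<1$ w.o.p.

\begin{lemma}\label{lem:density}
On $\mathcal D$, the law of $\hat G$ has the following density with respect to $\sQ$:
\[
\Lambda=\det(I-DE)\,\exp\sum_k\sum_{i\in I_k}\psi_k(A_{ii},B_{ii}).
\]
Here $D$ is diagonal, $D_{ii}=h'(B_{ii})/(1+h'(B_{ii})L_{ii})$, and
\[
\psi_k(x,y)=Nh_k(y)-nx\big(e^{h_k(y)}-1\big)+\log\big(1+h_k'(y)y(1-y)\big).
\]
On $\mathcal D$ we also have $\Lambda\le e^{O(n\ell^2)}$ and $\|\nabla\log\det(I-DE)\|_F=O(\ell)$.
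\end{lemma}

\begin{proof}
For $G\in\mathcal D$, put $t_i=h(B_{ii}(G))$ and $\Xi(G)=Ge^{D_t/2}$. By (\ref{eq:t}) and uniqueness, $\hat G=G$ if and only if $X=\Xi(G)$. In particular, $\Xi$ is injective.

Write the columns of $G$ as $e^{s_i/2}$ times unit vectors. The radial part of Lebesgue measure is proportional to $\prod_ie^{Ns_i}ds_i$. The map $\Xi$ fixes the unit vectors and sends $s$ to $s+t$. By (\ref{eq:Bdot}), its Jacobian is $e^{N\sum_it_i}\det(I+\diag(h'(B_{ii}))L)$. Factoring out the diagonal of the last matrix leaves $\det(I-DE)$, which is positive by (\ref{eq:inv}). Multiplying by the ratio of Gaussian densities gives $\Lambda$.

Each $\psi_k(A_{ii},B_{ii})$ is $O(\ell^2)$, and $\det(I-DE)\le2^n$. A variation $\dot G$ changes $DE$ by $O(\max_{i\ne j}|B_{ij}|)\|\dot G\|_F$ in Frobenius norm, because the rows of $E$ have Euclidean norm at most $\max_{i\ne j}|B_{ij}|$. By (\ref{eq:inv}), $\|(I-DE)^{-1}\|_F=O(\sqrt n)$. This gives the gradient bound.
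\end{proof}

On $\mathcal D$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\nabla\psi_k(A_{ii},B_{ii})=-\sqrt n\,J_k\zeta_i+r_i,\qquad
J_k=\begin{pmatrix}0&p\\ p&cp^2\end{pmatrix},
\end{equation}
where, up to $O(\ell^3/\sqrt n)$,
\[
r_i=\begin{pmatrix}-\frac12(q+p^2)\eta_i^2\\[2pt]
-\frac12cp(3q+p^2)\eta_i^2-(q+p^2)\xi_i\eta_i+\theta\big(qb(1-b)+p(1-2b)\big)\end{pmatrix}.
\]
In particular $|r_i|=O(\ell^2)$, so
\begin{equation}\label{eq:quad}
\log\Lambda=-\tfrac12\sum_i\zeta_i^TJ\zeta_i+\varrho,\qquad\|\nabla\varrho\|_F=O(\ell^2\sqrt n).
\end{equation}

Let $\bar r_k$ be the mean of $r_i$ on $I_k$, and let $\mathcal S_k$ be the empirical covariance matrix of $\zeta_i$ on $I_k$. We evaluate them at $\hat G$ using (\ref{eq:lin}) and Lemma~\ref{lem:gauss}. W.o.p., and up to $O(n^{-1/10})$, the means of $\zeta_i$, $\eta_i^2$ and $\xi_i\eta_i$ are $0$, $\theta^2\sigma^2$ and $\theta(b(1-b)-c\lambda\sigma^2)$. In root mean square, $J\zeta_i$ is within $O(n^{-1/10})$ of $(\lambda\eta_i^0,p\xi_i^0)^T$. Since $\lambda pb(1-b)-p=-\lambda$, we obtain, w.o.p. at $\hat G$,
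\begin{equation}\label{eq:LLN}
\bar r_k=\begin{pmatrix}\mu_k\\ \nu_k\end{pmatrix}+O(n^{-1/10}),\qquad
J_k\mathcal S_kJ_k-J_k=\begin{pmatrix}\lambda_k^2\sigma_k^2&-\lambda_k\\-\lambda_k&0\end{pmatrix}+O(n^{-1/10}).
\end{equation}

\subsubsection{The gradient of the likelihood ratio}
Define
\[
f(G)=\int_{\mathcal U}(\chi\Lambda)(GO)\,dO .
\]
This is a Lipschitz function of $G$ that depends only on $W$ and vanishes outside the interior of $\mathcal G$. As measures on $W$, we have $f\sQ_N\le\sP_N$. Also $\int f\,d\sQ=\E\chi(\hat G)\to1$. The next lemma is the main step.

\begin{lemma}\label{lem:grad}
$\int\|\nabla f-f\nabla T_N\|_F\,d\sQ=o(\sqrt n)$.
\end{lemma}

\begin{proof}
Fix $G\in\mathcal G$ outside a null set, and a direction $\dot G$ with $\|\dot G\|_F=\sqrt n$. Let $\partial$ denote the derivative at $GO$ in the direction $\dot GO$. For a function $\Upsilon$ of $O$, write $\langle\Upsilon\rangle=\int\Upsilon\,(\chi\Lambda)(GO)\,dO$, so that $f=\langle1\rangle$.

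Write $\simeq$ for equality up to a term that is bounded, uniformly in $\dot G$, by a function of $G$ with $\sQ$-integral $o(n)$. We must prove $\partial f\simeq f\,\partial T_N$. Four kinds of terms can be discarded:
\begin{enumerate}[(i)]
\item Terms $O(\ell^3n^{3/4})f$.
\item Polynomially bounded integrands on the exceptional event of Lemma~\ref{lem:haar}. This is because $\Lambda\le e^{O(n\ell^2)}$, while that event has Haar measure at most $e^{-\delta n^{3/2}}$.
\item Polynomially bounded multiples of $\int(\|\nabla\chi\|_F\Lambda)(GO)\,dO$, because $\vartheta(\hat G)<1$ w.o.p.
\item Terms $O(n)\langle|\Upsilon|\rangle$, where $\Upsilon$ is one of the errors in (\ref{eq:LLN}), evaluated at $GO$. This is because $\int\langle|\Upsilon|\rangle d\sQ=\E[(\chi|\Upsilon|)(\hat G)]\to0$.
\end{enumerate}

For cluster $k$, put $m=n_k$, $(U^1,U^2)=(A_k,B_k)$ and $H^s=\partial U^s$. Along the orbit these matrices are conjugated by $O_k$, and $\|H^s\|_F=O(\sqrt n)$. By Lemma~\ref{lem:density} and (\ref{eq:taylor}),
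\begin{equation}\label{eq:df}
\partial f\simeq\sum_k\sum_{s=1}^2\Big\langle\sum_{i\in I_k}(-\sqrt nJ\zeta_i+r_i)_s\,H^s_{ii}\Big\rangle .
\end{equation}
Split $H^s=\frac1m(\tr H^s)I+\tilde H^s$.

\emph{Scalar parts.} We have $\tr H^s=\partial\Delta_{ks}=O(n)$, which is constant on the orbit. The mean of $\sqrt n\zeta_i$ on $I_k$ is exactly $(\Delta_{k1},\Delta_{k2})^T/\epsilon_k$. By (\ref{eq:LLN}), the scalar parts of cluster $k$ contribute
\begin{equation}\label{eq:scalar}
f\,\partial\Big[\mu_k\Delta_{k1}+\nu_k\Delta_{k2}-\frac1{\epsilon_k}\Big(p_k\Delta_{k1}\Delta_{k2}+\frac{cp_k^2}2\Delta_{k2}^2\Big)\Big].
\end{equation}

\emph{Traceless parts.} Let $H$ be $\tilde H^1$ or $\tilde H^2$. Put $\pi=(\tr HU^1,\tr HU^2)^T$, which is $O(n)$ and constant on the orbit. By Lemma~\ref{lem:haar}, $\langle\sum_ir_iH_{ii}\rangle\simeq0$. We claim that
\begin{equation}\label{eq:stein}
\Big\langle\sqrt n\sum_{i\in I_k}\zeta_iH_{ii}\Big\rangle\simeq\frac1{\epsilon_k}\big\langle I_2-\mathcal S_kJ\big\rangle\,\pi .
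\end{equation}

Fix a component $j\in\{1,2\}$ and put $v_i=(\zeta_i)_j$. By (\ref{eq:ibp}) and (iii), component $j$ of the left side is, up to $\simeq$,
\[
\frac{\sqrt n}{2m}\Big\langle\sum_i\Gamma(H_{ii},v_i)\Big\rangle
+\frac{\sqrt n}{2m}\Big\langle\sum_iv_i\Gamma(H_{ii},\log\Lambda)\Big\rangle .
\]
By (\ref{eq:Gamma}), the first term is $\epsilon_k^{-1}\langle\pi_j-\sum_iH_{ii}U^j_{ii}\rangle$. Since $H$ is traceless, $\sum_iH_{ii}U^j_{ii}=\sum_iH_{ii}v_i/\sqrt n=O(\ell\sqrt n)$. So the first term is $\simeq f\pi_j/\epsilon_k$.

In the second term, insert (\ref{eq:quad}). The operator $\sum_iv_i\Gamma(H_{ii},\cdot)$ differentiates along a direction $\Omega$ of norm $\|[D_v,H]\|_F=O(\ell\sqrt n)$. Thus $\varrho$ contributes $O(\ell^3\sqrt n)f$. The vectors $\zeta_i$ of the other clusters do not depend on $O_k$. Put $w^l_i=(J\zeta_i)_l$, and let $\Phi^l$ be the bilinear form of Lemma~\ref{lem:haar} for the pair $(H,U^l)$. By (\ref{eq:Gamma}), the quadratic part of (\ref{eq:quad}) contributes
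\[
-\frac1{\epsilon_k}\sum_{l=1}^2\big\langle\Phi^l(vw^l,\mathbf 1)-\Phi^l(v,w^l)\big\rangle ,
\]
where $vw^l$ is the entrywise product. Lemma~\ref{lem:haar} is uniform in the vectors, so it applies although $v$ and $w^l$ depend on $O$. Together with (\ref{eq:means}), it shows that outside the exceptional event
\[
\Phi^l(vw^l,\mathbf 1)-\Phi^l(v,w^l)
=\pi_l\big(\overline{vw^l}-\bar v\,\overline{w^l}\big)+O(\ell^2n^{3/4}).
\]
Bars denote means on $I_k$. The bracket is $(\mathcal S_kJ)_{jl}$, which proves (\ref{eq:stein}).

Multiply (\ref{eq:stein}) by $-J$, take component $s$ for $H=\tilde H^s$, and sum over $s$. By (\ref{eq:LLN}), the traceless parts of cluster $k$ contribute
\[
\frac1{\epsilon_k}\sum_{s,l}\langle J\mathcal S_kJ-J\rangle_{sl}\tr\tilde H^s\tilde U^l
\simeq\frac f{\epsilon_k}\,\partial\Big[\frac{\lambda_k^2\sigma_k^2}2\tr\tilde A_k^2-\lambda_k\tr\tilde A_k\tilde B_k\Big].
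\]
Adding (\ref{eq:scalar}) and summing over $k$ turns (\ref{eq:df}) into $\partial f\simeq f\,\partial T_N$.
\end{proof}

\subsubsection{Theorem \ref{th:main}}
Extend $\Delta$ from $\mathcal G$ to an $O(\sqrt n)$-Lipschitz function, and extend $T_N$ accordingly.

\emph{Uniform integrability.} Let $\Delta'=(\Delta_{k1},\Delta_{k2})_k$ and $f_R=f\varphi(|\Delta'|/R)$. Since $\|\nabla T_N\|_F=O(\sqrt n)(1+|\Delta'|)$, Lemma~\ref{lem:grad} gives $\int\|\nabla f_R\|_Fd\sQ=O(\sqrt n)$ for fixed $R$. By Gaussian isoperimetry \cite{ledoux}, a set of $\sQ$-measure $x\le1/2$ has boundary measure at least $\delta\sqrt n\,x\sqrt{\log(1/x)}$. Also $\sQ(f_R>y)\le1/y$. The coarea formula therefore gives, for $y\ge2$,
\[
\int(f_R-y)_+\,d\sQ\le\frac{1}{\delta\sqrt{n\log y}}\int\|\nabla f_R\|_F\,d\sQ .
\]
So for each $R$, the sequence $f_R$ is uniformly integrable. Moreover $\int(f-f_R)d\sQ\le\Pr(|\Delta'(\hat G)|>R)$, which is uniformly small for large $R$ by Lemma~\ref{lem:weights}. Hence the sequence $f$ is uniformly integrable.

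\emph{Identification.} Put $f^*=fe^{-T_N}$. Let $X,X'$ be independent with law $\sQ$, and $X_s=X\cos s+X'\sin s$ for $0\le s\le\pi/2$. For each $s$, $X_s$ and $\dot X_s$ are independent with law $\sQ$. Thus $\E\int_0^{\pi/2}|\frac d{ds}\Delta(X_s)|ds=O(1)$, and so $\sup_s|\Delta(X_s)|=O_P(1)$. For fixed $R$, integration along the path and Lemma~\ref{lem:grad} give
\[
\E\Big[|f^*(X)-f^*(X')|\,1_{\{\sup_s|\Delta(X_s)|\le R\}}\Big]
\le\frac{e^{O(1+R^2)}}{\sqrt n}\int\|\nabla f-f\nabla T_N\|_F\,d\sQ\to0 .
\]
Therefore $f^*(X)-f^*(X')\to0$ in probability. So $f^*-m_N\to0$ in $\sQ$-probability, where $m_N$ is a median of $f^*$.

The sequence $m_N$ is bounded, since $f$ and $T_N$ are bounded in probability. It is also bounded away from zero. Otherwise $f\to0$ in probability along a subsequence, which contradicts uniform integrability and $\int f\,d\sQ\to1$.

Since $\sP_N-f\sQ_N$ is a positive measure of vanishing mass, (\ref{eq:LR}) holds under $\sQ_N$ with $z_N=-\log m_N$. Uniform integrability shows that $\sP_N$ is contiguous to $\sQ_N$, so (\ref{eq:LR}) also holds under $\sP_N$. The reverse contiguity holds because $\log f$ is bounded in $\sQ_N$-probability. Finally, uniform integrability gives $f-e^{T_N-z_N}\to0$ in $L^1(\sQ_N)$ on $\{|\Delta|\le R\}$. By contiguity, $\Delta$ is bounded in $\sP_N$-probability. These two facts give (\ref{eq:TV}).\hfill$\square$

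\subsubsection{Corollary \ref{cor:transfer}}
Part a is contiguity applied to the events $\{Z(W)\in\mathcal A_N\}$. For part b, take a subsequence along which $z_N\to z$. Uniform integrability gives $\E e^{T-z}=1$, which determines $z$. Le Cam's third lemma \cite{vdv} then gives the limit.\hfill$\square$

\subsubsection{Theorem \ref{th:coupling}}
Let $f^R$ be the probability density, with respect to $\sQ$, that is proportional to $e^{T_N}\varphi(|\Delta|/R)\varphi(\omega)$. It depends only on $W$. By the argument for (\ref{eq:TV}), we can fix $R$ so that $d_{\rm TV}(\sP_N,f^R\sQ_N)\le\delta/3$ for large $N$. The gradients of $\Delta$ and $\omega$ have bounded spectral norm on $\mathcal G$, so $\|\nabla f^R\|=O(1)$.

Let $\Upsilon$ be $1$-Lipschitz for the spectral norm, so that $\nabla\Upsilon$ has nuclear norm at most one. The Gaussian covariance identity gives
\[
\int\Upsilon\,(f^R-1)\,d\sQ=\frac1{2n}\int_0^1\E\re\tr\big[\nabla\Upsilon(sX+\sqrt{1-s^2}X')^\dagger\,\nabla f^R(X)\big]ds=O(1/n).
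\]
By Kantorovich duality, there is a coupling of $G'\sim f^R\sQ$ and $X''\sim\sQ$ with $\E\|G'-X''\|=O(1/n)$. Join it with a maximal coupling of $W(G')$ and $\hat W$, and put $\hS'=Z(X'')$. Both $\|G'\|$ and $\|X''\|$ are bounded w.o.p., so Markov's inequality proves the first claim.

In the case of the second claim, a coupling with error $o_P(1/N)$ would change $\tr V^2$ by $o_P(1)$. This contradicts Corollary~\ref{cor:shape}, since then $s>0$.\hfill$\square$

\subsection{Proofs of the results in Section \ref{sec:clean}}

\subsubsection{Corollary \ref{cor:shape}}
Here $B$ is a projection of rank $N$ and $AB=A$. Hence $\Delta_2=0$, and $\Delta_4$ is a multiple of $\Delta_1$. The entry $B_{ii}^0$ has the Beta$(N,n-N)$ law, so $\sigma^2=c(1-c)+o(1)$. Also $\lambda=\iota/(c(1-c\iota))$, and $\tr W^2=(1+\Delta_1/N)^2\tr V^2$. It follows that
\[
T_N=sU_N+\alpha_N\Delta_1+\alpha_N'+o_P(1)
\]
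for bounded constants $\alpha_N,\alpha_N'$.

Under $\sQ_N$, the variables $V$ and $\Delta_1$ are independent, and $U_N$ converges to $\mathcal N(0,1)$ (John's statistic; see \cite{wy}). Restrict (\ref{eq:LR}) to $\{|U_N|\le R,\ |\Delta_1|\le R\}$, integrate out $\Delta_1$, and let $R\to\infty$. By uniform integrability, the likelihood ratio of $V$ is a constant times $e^{sU_N}$, up to $o_P(1)$, and the constant tends to $e^{-s^2/2}$. Le Cam's third lemma gives the limit $\mathcal N(s,1)$. The total variation distance tends to that between $\mathcal N(0,1)$ and $\mathcal N(s,1)$.\hfill$\square$

\subsubsection{Proposition \ref{prop:loss}}
Let $Y=C^{1/2}X$, $S=YY^\dagger$ and $\rho'=(1-a)/a$, so that $B^0=Y^\dagger(S+\rho'I)^{-1}Y$. Put $v_i=e^{-t_i}-1$ and $S_1=YD_vY^\dagger$. Then $\hS\propto S+\rho'I$ and $\hC\propto S+S_1+\rho'I$. By Lemmas~\ref{lem:gauss}--\ref{lem:weights},
\[
\sum_iv_i=O_P(1),\qquad\|v+\lambda\eta^0/\sqrt n\|_2=o_P(1),\qquad\|v\|_2^2=\lambda^2\sigma^2+o_P(1).
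\]

Let $P$ be a Hermitian function of $S$ with $\|P\|=O_P(1)$, and put $U=Y^\dagger PY$. Condition on $S$. By (\ref{eq:means}), $\|\diag\tilde U\|_2=O_P(1)$. The norms $\|\diag(\tilde B^0\pm\tilde U)\|_2$ are $O_P(1)$-Lipschitz on $\mathcal U$, so they concentrate. Polarization and (\ref{eq:means}) give $\sum_i\tilde B^0_{ii}\tilde U_{ii}=\frac1n\tr B^0\tilde U+o_P(1)$. Hence
\begin{equation}\label{eq:first}
\tr PS_1=\sum_iv_iU_{ii}=\frac{\tr PS}n\sum_iv_i-\frac\lambda n\tr B^0\tilde U+o_P(1).
\end{equation}
In particular $\tr S_1=O_P(1)$.

Next, $\|S_1\|_F^2=\sum_{i,j}v_iv_j|(Y^\dagger Y)_{ij}|^2$. By Lemma~\ref{lem:haar}, the terms with $i\ne j$ sum to $O_P(n^{-1/4}\log^2n)$. The diagonal entries of $Y^\dagger Y$ are uniformly $c+o_P(1)$. So $\|S_1\|_F^2=c^2\lambda^2\sigma^2+o_P(1)$.

The error matrix of the normalized $\hS$ is $P=a_0\tilde S-\tilde C$, where $a_0=(\frac1N\tr S+\rho')^{-1}=a+O_P(1/N)$. That of $\hC$ is $P+a_1\tilde S_1+(a_1-a_0)\tilde S$, where $a_1=a_0+O_P(1/N)$. We have $\tr P=0$. The optimal tuning gives
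\[
\tfrac1N\tr PS=a(M-1+c)-(M-1)+o_P(1)=o_P(1).
\]
Expanding the square and using (\ref{eq:first}), we get
\[
N\big(\mathcal L(\hC)-\mathcal L(\hS)\big)=a^2c^2\lambda^2\sigma^2-\frac{2a\lambda}n\tr PS^2(S+\rho'I)^{-1}+o_P(1).
\]
Now $S^2(S+\rho'I)^{-1}=S-\rho'I+\rho'^2(S+\rho'I)^{-1}$, and $P=a(S+\rho'I)-C+o_P(1)$ in spectral norm. By the proof of Lemma~\ref{lem:gauss}, $\frac1n\tr C(S+\rho'I)^{-1}=b/(1-b)+o_P(1)$. The last trace, divided by $n$, is therefore $\rho'^2(ac-b/(1-b))+o_P(1)$. Substituting $\rho'=(1-a)/a$ gives the result.\hfill$\square$

\end{document}
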